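# Consistency and Weak Consistency of Weighted P-time Event Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted P-time event graphs describe processes in which items move in batches and may wait only for a time within a given window. Without arc weights, consistency (running forever) and weak consistency (running for as long as desired) can be verified in polynomial time. We prove that both properties are PSPACE-complete for weighted nets without contracting circuits, a class that contains all ordinary and all balanced nets. The same holds for nets in which self-loops impose a positive time between consecutive firings of each transition. The lower bound needs only one finite deadline, and it holds if all numbers are written in unary or, alternatively, if the underlying graph is fixed. It also shows that comparing the optimal cycle time of a live, balanced, strongly connected timed weighted event graph (a synchronous dataflow graph) with a given number is PSPACE-complete. Decidability for the remaining nets is left open. We show that two transitions suffice there to encode an orbit question from Mahler's 3/2 problem.

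## 1. Introduction

In a P-time event graph (P-TEG), each token must leave its place within a prescribed time window. Such windows arise whenever a product spoils if it is treated for too short or too long a time. Many of these processes also work in batches: an oven takes twelve items at once, while the machine before it releases five. Batches are modeled by arc weights.

The basic question about a P-TEG is whether it is *consistent*, that is, whether it can run forever without violating a window. Zorzenon, Balun and Raisch [1] introduced *weak consistency* (WC), which asks only for arbitrarily long runs. For nets without weights, they decided WC in polynomial time using the periodic graphs of [3], and asked whether consistency is decidable. Zorzenon and Raisch [2] then gave a polynomial algorithm for consistency, again without weights. Recent results on linear-constraint loops over the reals [8, 9] extend decidability to arbitrary linear inequalities between consecutive firing times. They do not cover the rounding that arc weights introduce, and termination of such loops over the integers is undecidable [9].

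The usual treatment of weights is to expand the net into an ordinary one [4, 5]. This requires the weights to be *balanced*, and the expansion can be exponentially large. Together with [1, 2], it gives exponential-time tests for balanced nets. It does not say whether the exponential cost is necessary, or what happens when the weights are not balanced.

We address both questions. The relevant obstacle is a *contracting circuit*, defined in Section 2, which forces some transition to fire exponentially often. Our results are as follows.

- For nets without contracting circuits, balanced or not, consistency is WC together with two explicit conditions on rates (Theorem 8).
- Both properties are decidable in polynomial space for these nets, and for all nets in which self-loops bound the firing rates (Theorem 9).
- Both properties are PSPACE-hard already for live, balanced, strongly connected nets with one finite deadline. This holds with unary numbers, and also with a fixed graph and binary numbers (Theorem 12).
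- The threshold problem for the optimal cycle time of live, balanced, strongly connected nets without deadlines is PSPACE-complete (Corollary 13).

The last item is the throughput problem for synchronous dataflow graphs. Its exact methods are exponential in the worst case [5, 7], while the polynomial method of [6] optimizes only over periodic schedules. We know of no earlier determination of its complexity.

Several ingredients come from earlier work. Combining two circuits of opposite shift is the idea behind [1, 3], and paths of unbounded weight are the obstruction identified in [2]. Lemma 7 uses the hill-cutting argument for one-counter automata [10]. Lemma 10 adapts the use of residues of a counter in [11] and the approximate Chinese remaindering of [12].

### Notation

We write $\mathbb N$ and $\mathbb N_0$ for the positive and the non-negative integers. Paths may repeat nodes and may be empty. A circuit is a non-empty closed path, and it is *positive* if the sum of its weights is positive.

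## 2. Weighted P-time event graphs

### 2.1 General description and dynamics

**Definition 1.** A *weighted P-TEG*, or *net*, has transitions $t_1,\dots,t_n$ and finitely many places. Each place has one upstream transition $t_j$, one downstream transition $t_i$, a *type* $(u,v,m)\in\mathbb N\times\mathbb N\times\mathbb N_0$, and a window $[\tau^-,\tau^+]$ with $\tau^-\in\mathbb N_0$ and $\tau^+\in\mathbb N_0\cup\{\infty\}$.

The place initially holds $m$ tokens. A firing of $t_j$ adds $u$ tokens, and a firing of $t_i$ removes the $v$ oldest. Rational windows reduce to integer ones by a change of time unit. Numbers are written in binary unless stated otherwise.

Let $x_i(k)\in\mathbb R$, $k\in\mathbb N_0$, be the time of the $(k+1)$st firing of $t_i$. Number the tokens produced in a place by $r=0,1,\dots$. The dynamics is

$$
\tau^-\le x_i\!\left(\left\lfloor \frac{r+m}{v}\right\rfloor\right)-x_j\!\left(\left\lfloor \frac ru\right\rfloor\right)\le\tau^+
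\qquad\text{for every place and every } r\in\mathbb N_0. \tag{1}
$$

As in [1], no condition is placed on the initial tokens. To express $x_i(k)\le x_i(k+1)$, we assume that every transition has a self-loop of type $(1,1,1)$ with window $[0,\infty]$, called its *order place*.

A net is called

- *ordinary* if $u=v=1$ for every place;
- *balanced* if there are positive numbers $q_i$ with $uq_j=vq_i$ for every place;
- *rate-bounded* if every transition has a self-loop of type $(1,1,1)$ with $\tau^-\ge1$;
- *live* if, when time is ignored, some firing sequence contains every transition infinitely often.

Throughout, $W\ge 2$ bounds the number of places and all integers in the description.

### 2.2 Precedence graph and gain graph

The *precedence graph* $\mathcal G$ has a node $(i,k)$ for each firing. We call $i$ its *row* and $k$ its *index*. Each left inequality in (1) gives an arc of weight $\tau^-$ from $(j,\lfloor r/u\rfloor)$ to $(i,\lfloor (r+m)/v\rfloor)$. If $\tau^+<\infty$, the right inequality gives the reverse arc, of weight $-\tau^+$. Thus (1) says that

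$$x(\text{head})\ge x(\text{tail})+\text{weight}$$

on every arc. Order places give the *order arcs* $(i,k)\to(i,k+1)$, of weight $0$.

The *gain graph* $\mathcal H$ has nodes $1,\dots,n$. Each place gives an edge $j\to i$ with *gain* $u/v$ and weight $\tau^-$. If $\tau^+<\infty$, it also gives an edge $i\to j$ with gain $v/u$ and weight $-\tau^+$. Every arc of $\mathcal G$ lies over one edge of $\mathcal H$.

Gains multiply along paths. A circuit of $\mathcal H$ is *contracting* if its gain is less than $1$. In a balanced net, and so in an ordinary one, all circuits have gain $1$.

Consider an edge $j\to i$ of gain $g$. Three facts follow from (1).

- **(F1)** An arc $(j,k)\to(i,k')$ over the edge satisfies $|k'-gk|\le 2W$.
- **(F2)** Every node $(j,k)$ with $k\ge W$ has an outgoing arc over the edge. No node has more than $2W^2$ outgoing arcs in total.
- **(F3)** Let $d_j,d_i$ be integers with $d_i=gd_j$. Adding them to the two indices of an arc over the edge gives another such arc, provided the new indices are non-negative.

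For (F3), add to $r$ the product of $u$ and the change in the index of the upstream transition.

By (F1) and (F2), a fixed path of $\mathcal H$ with gain $g$ can be *followed* from any node $(j,k)$ in its first row, after inserting boundedly many order arcs. The resulting path has the same weight and ends at index $gk+O(1)$.

## 3. Structural properties

**Definition 2.** A net is *consistent* if (1) has a solution. A *consistent finite trajectory of length $K$* is a solution of those inequalities in (1) whose indices are at most $K$. A net is *weakly consistent* if it has such a trajectory for every $K$.

For the nets studied in [1], these are the definitions given there. A finite system of precedence inequalities is solvable exactly when its graph has no positive circuit [15]. This gives the following criterion.

**Proposition 3.** *A consistent finite trajectory of length $K$ exists if and only if $\mathcal G$ has no positive circuit with all indices at most $K$. Hence WC holds if and only if $\mathcal G$ has no positive circuit.*

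Contracting circuits are incompatible with bounded firing rates.

**Lemma 4.** *If $i$ lies on a contracting circuit, every solution of (1) satisfies $x_i(k)=O(\log k)$. A rate-bounded net with a contracting circuit is not weakly consistent.*

*Proof.* Let the circuit have gain $g<1$ and weight $w$. Following it gives a path of weight $w$ from $(i,k)$ to $(i,k')$, where $k'=gk+O(1)$. So $x_i(k)\le x_i(k')-w$, and iteration proves the first claim. In a rate-bounded net, the self-loop closes this path, for large $k$, into a circuit of weight at least $w+k-k'>0$. ∎

### 3.1 Some simple examples

Give $t_1$ and $t_2$ self-loops of type $(1,1,1)$ with windows $[\alpha,\alpha]$ and $[\beta,\beta]$. Join $t_1$ to $t_2$ by a place of type $(2,3,0)$ with window $[0,\gamma]$. With $\theta=x_2(0)-x_1(0)$, token $r$ waits for the time

$$\theta+\beta\lfloor r/3\rfloor-\alpha\lfloor r/2\rfloor .$$

If $\gamma=\infty$, the net is always weakly consistent, and it is consistent exactly when $3\alpha\le2\beta$. If $\alpha=2$ and $\beta=3$, the waiting time is $\theta+(r\bmod 2)-(r\bmod 3)$, and both properties hold exactly when $\gamma\ge3$. So residues matter as well as rates.

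Next, take one transition with a self-loop of type $(3,2,1)$ and window $[1,\infty]$. The sequence $x(k)=k$ violates only the inequality for $r=0$, but that inequality cannot be satisfied. In an ordinary net, finitely many violations could be removed by discarding the first firings. In an unbalanced net, the beginning of the run needs a separate test.

## 4. Verification of consistency and weak consistency

Until Theorem 9, the net has no contracting circuit.

A number is *moderate* if its absolute value is at most $W^{cn^c}$, where the constant $c$ does not depend on the net but may increase from one step of the argument to the next. A *moderate fraction* has a moderate numerator and denominator, and so has polynomially many bits.

### 4.1 Blocks and their rates

Call an edge of $\mathcal H$ *neutral* if it lies on a circuit of gain $1$. The strongly connected components formed by the neutral edges are the *blocks*.

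Let $\gamma_i$ be the least gain of a path ending at $i$. It is attained by a path without repeated nodes. Multiplying the $\gamma_i$ by a common denominator gives moderate positive integers $q_i$ with

$$q_i\le g\,q_j\qquad\text{for every edge } j\to i \text{ of gain } g. \tag{2}$$

Multiplying these inequalities along a circuit of gain $1$ shows that equality holds on neutral edges.

The *expansion* of a block $B$ has the nodes $(i,a)$ with $i\in B$ and $0\le a<q_i$. Each arc $(j,k)\to(i,k')$ over a neutral edge of $B$ gives an arc

$$(j,k\bmod q_j)\to(i,k'\bmod q_i)$$

with the same weight and with *shift* $\lfloor k'/q_i\rfloor-\lfloor k/q_j\rfloor$. By (F1), shifts have absolute value at most $2W+1$, so the expansion is finite once identical arcs are merged.

Shifts add along paths. By (F3), a circuit through $(i,a)$ with weight $w$ and shift $s$ *lifts* to $\mathcal G$: for every sufficiently large $k\equiv a \pmod{q_i}$, there is a path of weight $w$ from $(i,k)$ to $(i,k+sq_i)$.

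Call a circuit *short* if it has at most as many arcs as the expansion has nodes. Taking extrema over short circuits, put

$$
\lambda_B^-=\max_{s>0}\frac ws,\qquad 
\lambda_B^+=\min_{s<0}\frac ws,\qquad 
\mu_i^\pm=\frac{\lambda_B^\pm}{q_i}\quad(i\in B),
$$

with $\min\emptyset=\infty$. The order arcs give $\lambda_B^-\ge0$. All finite values here are moderate fractions. One can read $\mu_i^-$ and $\mu_i^+$ as the bounds that the block imposes on the average time between firings of $t_i$.

We use three conditions.

- **(C1)** No expansion has a short positive circuit of shift $0$.
- **(C2)** $\mu_j^-\le g\mu_i^+$ for every path of $\mathcal H$ from $j$ to $i$, where $g$ is its gain.
- **(C3)** No path of $\mathcal H$ leads from a node $j$ on a positive circuit to a node $i$ with $\mu_i^+\le0$.

**Lemma 5.** *Suppose that (C2) or (C3) fails for a path from $j$ to $i$. Then some node $a$ of $\mathcal G$ is reached from each node in row $j$ by paths of arbitrarily large weight.*

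*Proof.* In both cases $\mu_i^+$ is finite. Choose a circuit attaining $\lambda_B^+$ in the block of $i$, and let $s<0$ be its shift. Choose $a=(i',k_0)$ over a node of this circuit, with $k_0$ large enough for lifting.

We first show that every node $(i,k)$ has a path to $a$ of weight

$$-\mu_i^+k+O(1), \tag{3}$$

uniformly in $k$. Follow neutral edges to row $i'$, arriving at index $kq_{i'}/q_i+O(1)$. Take order arcs up to the next index of the form $k_0+h|s|q_{i'}$ with $h\in\mathbb N_0$. Then lift the chosen circuit $h$ times. Each lift has weight $-\lambda_B^+|s|$, and $h|s|=k/q_i+O(1)$. This proves (3).

Suppose that (C2) fails, and fix a node in row $j$. Move within its block to a node from which a circuit attaining $\lambda^-$ can be lifted. Lift it repeatedly, and return to row $j$ along neutral edges. This reaches arbitrarily large indices $k$ with weight $\mu_j^-k+O(1)$. Now follow the offending path and apply (3). The total weight is

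$$(\mu_j^--g\mu_i^+)\,k+O(1),$$

which is unbounded.

Suppose that (C3) fails. Follow the positive circuit $h$ times, then the path to $i$, and apply (3). Since $\mu_i^+\le0$, the total weight is at least $h-O(1)$. ∎

### 4.2 Reduction to a finite horizon

Given real numbers $y_i(k)$, define the *reduced weight* of an arc as

$$\text{weight}+y(\text{tail})-y(\text{head}).$$

It is positive exactly when $y$ violates the arc. The reduced weight of a circuit equals its weight.

Let $Z$ be the set of nodes of $\mathcal H$ that have a path to some $i$ with $\mu_i^+=0$. It is a union of blocks, and no edge enters it from outside.

**Lemma 6.** *Assume (C1)–(C3). There are moderate fractions $\mu_i$, zero on $Z$ and positive elsewhere, numbers $y_i(k)$, and a moderate $D\ge1$ with the following properties.*

1. *For $i\notin Z$, we have $y_i(k+q_i)=y_i(k)+q_i\mu_i$.*
2. *Every edge $j\to i$ of gain $g$ satisfies $g\mu_i\ge\mu_j$. Call it* tight *if equality holds, and* slack *otherwise.*
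3. *Arcs over tight edges have reduced weight at most $0$.*
4. *An arc over a slack edge, with tail index $k$, has reduced weight at most $D-k/D$.*

*Proof.* By (C3), $\mathcal H$ has no positive circuit in $Z$. We can therefore choose $y_i(k)$ independent of $k$ for $i\in Z$ so that all arcs within $Z$ are satisfied.

Applied to empty paths, (C2) gives $0\le\lambda_B^-\le\lambda_B^+$. Thus $\lambda_B^+>0$ for blocks outside $Z$. Let $\varepsilon$ be the minimum of $1$ and these values. For $i\notin Z$, put

$$
\mu_i=\max\left\{\frac{\varepsilon}{q_i},\ \max\frac{\mu_j^-}{g}\right\},
$$

where the inner maximum is over all paths, from any $j$ to $i$, and $g$ is the gain of the path. Paths without repeated nodes suffice, so $\mu_i$ is a moderate fraction. Property 2 follows from (2) and by extending paths.

Multiplying the inequalities of property 2 along circuits of gain $1$ shows that neutral edges are tight. Hence $q_i\mu_i$ has a single value $\lambda_B$ on each block outside $Z$. By (C2) and the choice of $\varepsilon$, it lies in $[\lambda_B^-,\lambda_B^+]$.

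Give each arc of the expansion the weight $w-\lambda_Bs$. By (C1) and the definition of $\lambda_B^\pm$, no short circuit is now positive, and so no circuit is. Let $\xi(i,a)$ be the greatest weight of a path ending at $(i,a)$, and set

$$y_i(k)=\xi(i,k\bmod q_i)+\lambda_B\lfloor k/q_i\rfloor .$$

This satisfies property 1 and all arcs over neutral edges. Moreover, $y_i(k)-\mu_ik$ is moderate, uniformly in $k$. By (F1), an arc with tail index $k$ over any edge $j\to i$ has reduced weight at most

$$D_0-(g\mu_i-\mu_j)k, \tag{4}$$

with $D_0\ge 0$ moderate.

Outside $Z$, a circuit of tight edges has gain $1$, so all its edges are neutral. The tight edges that are not neutral therefore form an acyclic graph on the blocks outside $Z$. Number these blocks in a topological order, and add $bD_0$ to $y$ on block number $b$. This establishes property 3.

A bound of the form (4) remains valid, with a larger moderate constant. On slack edges, $g\mu_i-\mu_j$ is a positive moderate fraction. Property 4 follows. ∎

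By Lemma 6 and (F2), only finitely many arcs have positive reduced weight, and the sum $V$ of these reduced weights is moderate.

**Lemma 7.** *There is a constant $c$ with the following property. If (C1)–(C3) hold and $\mathcal G$ has a positive circuit, then it has one with all indices at most $\hat K=W^{cn^c}$.*

*Proof.* Take a positive circuit with the fewest arcs. It repeats no node. It avoids the rows in $Z$, because a circuit meeting them stays in them, and there all reduced weights are non-positive.

Each arc of the circuit has reduced weight greater than $-V$. By property 4 and (F1), the indices of its arcs over slack edges are therefore at most a moderate number $K_0$. By property 3, it contains at least one such arc.

Choose a moderate integer $T$ divisible by the numerators of all $q_i\mu_i$, $i\notin Z$. Take it so large that every $P_i=T/\mu_i$ exceeds both $2W$ and $K_0$. Then $P_i$ is a multiple of $q_i$, and $P_i=gP_j$ on tight edges outside $Z$. By (F3), the translation $(i,k)\mapsto(i,k+P_i)$ preserves the arcs over these edges. It adds $T$ to $y$, so it also preserves their reduced weights.

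Define the *level* of $(i,k)$ as $\lfloor k/P_i\rfloor$ and its *phase* as $(i,k\bmod P_i)$. There are $N=\sum_{i\notin Z}P_i$ phases. On our circuit, arcs over slack edges lie within level $0$. By (F1), the other arcs change the level by at most one.

Start the circuit at level $0$, and fix a node of maximal level $H$. For $1\le h\le H$, let $a_h$ be the last node of level $h$ up to that node, and let $b_h$ be the first node of level $h$ from that node on. The segments from $a_h$ to $b_h$ are nested. Each stays at levels at least $h$, so it lies over tight edges.

Suppose that $H>N^2$. Then there are $h<h'$ such that $a_h,a_{h'}$ have the same phase and $b_h,b_{h'}$ have the same phase. Translate the segment from $a_{h'}$ to $b_{h'}$ down by $h'-h$ levels, and use it in place of the segment from $a_h$ to $b_h$. The discarded arcs have non-positive reduced weight. We obtain a positive circuit with fewer arcs, a contradiction.

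All indices are therefore below $(N^2+1)\max_iP_i$, which is moderate. ∎

A *component* of the net consists of the transitions in one strongly connected component of $\mathcal H$ and the places between them.

**Theorem 8.** *For a net without contracting circuits, the following are equivalent.*

- *(a) The net is consistent.*
- *(b) The net is weakly consistent and satisfies (C2) and (C3).*
- *(c) The net satisfies (C1)–(C3) and has a consistent finite trajectory of length $\hat K$.*

*Moreover, the net is weakly consistent if and only if each of its components is consistent.*

*Proof.* (a)⇒(b). A solution bounds the weights of all paths between two given nodes. Apply Lemma 5.

(b)⇒(c). A circuit violating (C1) would lift to a positive circuit of $\mathcal G$.

(c)⇒(a). By Proposition 3 and Lemma 7, $\mathcal G$ has no positive circuit. Deleting circuits from a path thus never lowers its reduced weight, so every path has reduced weight at most $V$. For a node $a$, let $z(a)\in[0,V]$ be the supremum of the reduced weights of paths ending at $a$. On every arc, $z(\text{head})$ is at least $z(\text{tail})$ plus the reduced weight. Hence $x=y+z$ solves (1).

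For the last statement, note that every circuit of $\mathcal G$ lies over one component. It suffices to show that WC implies consistency when $\mathcal H$ is strongly connected. Suppose that (C2) or (C3) fails, and take $a$ and $j$ from Lemma 5. There is a path from $a$ to some node in row $j$. Closing it with a sufficiently heavy path back to $a$ gives a positive circuit. So WC implies (b). ∎

### 4.3 The polynomial-space algorithm

> **Algorithm 1: Verification of consistency**
>
> *Input:* a net without contracting circuits.
>
> 1. Compute the blocks and the integers $q_i$.
> 2. Compute $\lambda_B^-$ and $\lambda_B^+$ for every block.
> 3. If one of (C1)–(C3) fails, return `false`.
> 4. Return `true` if $\mathcal G$ has no positive circuit with all indices at most $\hat K$, and `false` otherwise.

To verify WC, run the algorithm on each component.

**Theorem 9.** *For nets without contracting circuits, and for rate-bounded nets, consistency and WC are decidable in polynomial space. They are also decidable in time $W^{\mathrm{poly}(n)}$, which is polynomial if the number of transitions is fixed and the numbers are written in unary.*

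*Proof.* For a rate-bounded net, first look for a contracting circuit and reject if there is one (Lemma 4). Correctness then follows from Theorem 8.

All questions about $\mathcal H$ can be answered within the stated bounds by enumerating its paths and circuits without repeated nodes.

The other steps ask whether a graph of moderate size has a circuit of moderately bounded length with a given weight and, where relevant, a given shift. Only moderately many weights and shifts need to be tried. The graph need not be stored, since an arc is specified by a place, a direction and a moderate token number $r$.

A nondeterministic search stores the first node, the current node, and the accumulated length, weight and shift. These take polynomially many bits, so Savitch's theorem gives polynomial space. The search has moderately many configurations, so exhaustive exploration gives the time bound. ∎

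## 5. A matching lower bound

### 5.1 Counter automata with congruence guards

A *guarded automaton* is a finite directed graph with an initial and a final state. It acts on one counter $k\in\mathbb N_0$. Each edge carries either an *increment* $d\in\mathbb N_0$, which is added to $k$, or a *guard*

$$k\equiv a\pmod Q\qquad\text{or}\qquad k\not\equiv a\pmod Q,$$

where $Q\ge2$ and $0\le a<Q$. A guarded edge can be taken only if its guard holds, and it leaves $k$ unchanged. We require every circuit to contain a positive increment.

The automaton *accepts* if, for some initial counter value, a run leads from the initial state to the final state.

**Lemma 10.** *Acceptance is PSPACE-hard under either of the following restrictions:*

- *(i) all increments are $0$ or $1$, and the moduli are written in unary;*
- *(ii) the graph is one fixed graph, and the numbers are written in binary.*

*Proof.* (i) We reduce from the truth of a quantified Boolean formula $\mathsf Q_\nu z_\nu\cdots\mathsf Q_1z_1\,\varphi$, with $\varphi$ in conjunctive normal form [16].

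Let $p_1,\dots,p_\nu$ be the first $\nu$ primes that are at least $5$. Put $M_0=1$ and $M_i=p_1\cdots p_i$. The $i$th *digit* of $k$ is $\lfloor k/M_{i-1}\rfloor\bmod p_i$. Digit $0$ encodes $z_i=0$, and digit $(p_i-1)/2$ encodes $z_i=1$.

We first show how to read $z_i$ using guards only. The fractional part $\{k/M_i\}$ lies in $[0,1/5)$ if $z_i=0$, and in $[2/5,3/5)$ if $z_i=1$. The Chinese remainder theorem gives integers $a_{ij}$ such that

$$\frac{k}{M_i}\equiv\sum_{j\le i}\left\{\frac{a_{ij}k}{p_j}\right\}\pmod 1 .$$

The $j$th term is determined by branching on $k\bmod p_j$. Round each term down to a multiple of $1/(10\nu)$, and keep the sum modulo $1$ in the control state. The total error is below $1/10$, so the result determines $z_i$. This subroutine is acyclic and has polynomial size.

Besides copies of such subroutines, the automaton has a state $E$ and states $R_{i,b}$ for $0\le i\le\nu$ and $b\in\{0,1\}$. It works as follows.

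- At the start, it checks $k\equiv0\pmod{M_\nu}$ and goes to $E$.
- In $E$, it evaluates $\varphi$ literal by literal and goes to $R_{0,b}$, where $b$ is the result.
- In $R_{i-1,b}$, it reads $z_i$. It goes to $R_{i,b}$ if $z_i=1$ or if $b$ already decides the quantifier, meaning $b=1$ for $\exists$ and $b=0$ for $\forall$. Otherwise it increments $k$ by $1$, at least once, until $k\equiv M_{i-1}(p_i-1)/2\pmod{M_i}$, and goes to $E$.

Congruences modulo $M_i$ are checked prime by prime. The waiting loop changes $z_i$ from $0$ to $1$, resets the lower digits to $0$, and preserves the higher digits.

Suppose $E$ is entered with every digit encoding a truth value and with $z_1=\dots=z_i=0$. By induction on $i$, the run reaches $R_{i,b}$, where $b$ is the value of $\mathsf Q_iz_i\cdots\mathsf Q_1z_1\,\varphi$. At that point all digits still encode truth values, and those above $i$ are unchanged. Taking $R_{\nu,1}$ as the final state completes the reduction.

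(ii) Fix a machine with finitely many counters that decides a PSPACE-complete set of integers $A$, given in its first counter, while keeping all counters below $2^{\mathrm{poly}(\log A)}$. Such a machine results from the standard simulation of a tape by counters [13].

Choose pairwise coprime moduli $Q_j$ above this bound, for instance powers of distinct primes. Represent counter $j$ by $k\bmod Q_j$. A change of this counter by $\pm1$ is a positive increment congruent to $\pm1$ modulo $Q_j$ and to $0$ modulo the other moduli. A zero test is a pair of guards, each followed by the increment $\prod_jQ_j$. At the start, guards check that all residues are zero, and one increment loads $A$. Only the numbers depend on $A$, and they have polynomially many bits. ∎

### 5.2 Simulation by arc weights

Two places suffice to test a congruence. Connect transitions $t\to t'\to t''$ by places of types

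$$(Q-1,\,Q,\,m_1)\qquad\text{and}\qquad(Q,\,Q-1,\,m_2),$$

both with window $[0,\infty]$. Choose the markings as follows.

| Guard | $m_1$ | $m_2$ |
|---|---|---|
| $k\not\equiv a \pmod Q$ | $a$ | $Q-1-m_1$ |
| $k\equiv a \pmod Q$ | $(a-1)\bmod Q$ | $2Q-3-m_1$ |

**Lemma 11.** *Starting from index $k$ at $t$, the least index at $t''$ reached through these places is $k$ if the guard holds, and $k+1$ otherwise. Taking $h$ arcs of self-loops of type $(1,1,1)$ at $t'$ raises this least index by at least $h$.*

*Proof.* The least index reached at $t'$ is $\ell=\lfloor((Q-1)k+m_1)/Q\rfloor$. With $\rho=(m_1-k)\bmod Q$, we have $Q\ell=(Q-1)k+m_1-\rho$. The least index at $t''$ is therefore

$$
\left\lfloor\frac{Q\ell+m_2}{Q-1}\right\rfloor
=k+\left\lfloor\frac{m_1+m_2-\rho}{Q-1}\right\rfloor .
$$

For the first guard, the last term is $1$ if $\rho=0$, that is, if $k\equiv a$, and it is $0$ otherwise. For the second guard, it is $0$ if $\rho=Q-1$, that is, if $k\equiv a$, and it is $1$ otherwise. Increasing $\ell$ by one increases the left side by at least one. ∎

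**Theorem 12.** *Consistency and WC are PSPACE-complete for nets without contracting circuits, and for rate-bounded nets. Hardness holds for nets that are live, balanced, rate-bounded and strongly connected, and have exactly one finite upper bound. For such nets, it holds under either of two further restrictions:*

- *(i) all numbers are written in unary, and all finite time bounds are at most $3$;*
- *(ii) the underlying graph of places and transitions is one fixed graph.*

*Proof.* Membership is Theorem 9. For hardness, take an automaton from Lemma 10. We may assume that every state lies on a path of its graph from the initial to the final state.

Create one transition for each state, and a clock transition $t_0$. Add the following.

- For an edge with increment $d$: a place of type $(1,1,d)$ with window $[2d,\infty]$.
- For a guarded edge: a new transition and the two places of Lemma 11.
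- From $t_0$ to the initial state: a place of type $(1,1,0)$ with window $[0,\infty]$.
- From the final state to $t_0$: a place of type $(1,1,1)$ with window $[3,\infty]$.
- On every transition: a self-loop of type $(1,1,1)$, with window $[2,2]$ for $t_0$ and $[1,\infty]$ for the others.

The net is strongly connected and rate-bounded. It is balanced, with $q=(Q-1)/Q$ for the transition of a guard and $q=1$ elsewhere.

Call the rows of $t_0$ and of the states *main rows*. Along the arcs that come from lower bounds, the index in the main rows never decreases. It increases on any return to the same main row, because every circuit of the automaton has a positive increment. These arcs thus form an acyclic graph in which each node has finitely many ancestors. Firing in a topological order shows that the net is live.

Every circuit of $\mathcal G$ meets a main row. Cut it at all its nodes in main rows. For a piece of weight $w$ from index $k$ to index $k'$, define its *excess* as $w-2(k'-k)$. The excesses are integers, and their sum is the weight of the circuit. There are four kinds of piece.

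1. Arcs of increments, arcs from $t_0$ to the initial state, and arcs of the $[2,2]$ loop in either direction have excess $0$.
2. Arcs of all other self-loops, including order arcs, have negative excess.
3. A passage through a guard has $k'\ge k$ and $w\le k'-k$, by Lemma 11. Its excess is negative unless $k'=k$. A passage with $k'=k$ exists exactly when the guard holds at $k$, and it has excess $0$.
4. Arcs from the final state to $t_0$ have excess $1$.

A positive circuit must therefore contain an excursion from the row of $t_0$ whose part between the initial and the final state has excess $0$. That part is an accepting run.

Conversely, an accepting run gives a path of excess $1$ that starts and ends in the row of $t_0$. The arcs of weight $-2$ in that row close it into a positive circuit.

By Proposition 3, the net is weakly consistent exactly when the automaton does not accept. By Theorem 8, the same holds for consistency. Since PSPACE is closed under complement, the two parts of Lemma 10 give (i) and (ii). ∎

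By Theorem 9, fixing the graph and writing the numbers in unary together make both problems polynomial.

### 5.3 Cycle time of timed weighted event graphs

A *timed weighted event graph* is a net in which all upper bounds are infinite. It is a synchronous dataflow graph with the delays attached to places. Inserting one actor in each place, with overlapping firings allowed, moves the delays to actors.

The *optimal cycle time* of $t_i$ is the infimum of $\limsup_k x_i(k)/k$ over the solutions of (1). Its reciprocal is the maximal throughput.

**Corollary 13.** *For live, balanced, strongly connected timed weighted event graphs, deciding whether the optimal cycle time of a given transition is at most a given rational number is PSPACE-complete. Hardness holds for the threshold $2$, under either restriction of Theorem 12.*

*Proof.* All edges of such a net are neutral, and they form one block. Liveness implies that every circuit of its expansion has positive shift. Lifting shows that the optimal cycle time is at least $\mu_i^-$. The formula for $y$ in the proof of Lemma 6, with $\lambda_B=\lambda_B^-$, attains this value. This is the classical cycle-time formula [5], and the proof of Theorem 9 computes it in polynomial space.

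For hardness, replace the window $[2,2]$ in Theorem 12 by $[2,\infty]$. If the automaton does not accept, there is a solution with $x_0(k)=2k$.

If it accepts, there is a path from some $(0,k)$ to $(0,k+L)$, with $L>0$, of weight $2L+1$. Prolong it by arcs of weight $2$ until $L$ is divisible by all moduli. By (F3), the path can then be repeated forever. The optimal cycle time of $t_0$ is therefore at least $2+1/L$. ∎

## 6. An example with a contracting circuit

Theorem 9 does not cover nets that have a contracting circuit and are not rate-bounded. Such nets raise difficulties of a number-theoretic kind. For $m\in\mathbb N$, let $\mathcal N_m$ have two transitions and, besides the order places, the following four places.

| From | To | Type | Window |
|---|---|---|---|
| $t_1$ | $t_1$ | $(3,2,m+1)$ | $[1,\infty]$ |
| $t_1$ | $t_1$ | $(3,2,m)$ | $[0,1]$ |
| $t_1$ | $t_2$ | $(3,4,3m+2)$ | $[1,\infty]$ |
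| $t_1$ | $t_2$ | $(3,4,3m)$ | $[0,1]$ |

**Proposition 14.** *The net $\mathcal N_m$ is consistent if and only if there is an integer $z_0$ with $m<z_0\le\lceil3m/2\rceil$ whose orbit under $z_{h+1}=\lceil3z_h/2\rceil$ contains no number congruent to $3$ modulo $4$.*

*Proof.* Let $N_i(\tau)$ count the firings of $t_i$ up to and including time $\tau$. By that time, token $r$ of a place of type $(u,v,m')$ has been produced if and only if $r<uN_j(\tau)$. It has been consumed if and only if $r<vN_i(\tau)-m'$. So (1) is equivalent to

$$vN_i(\tau+\tau^-)\le uN_j(\tau)+m'\le vN_i(\tau+\tau^+)\qquad\text{for all }\tau,$$

where the second inequality is required only if $\tau^+<\infty$ and $N_j(\tau)\ge1$.

Take a solution with $x_1(0)=0$, and put $z_h=N_1(h)+m$. The first place, at $\tau=-1$, gives $m<z_0\le\lceil3m/2\rceil$. For $h\in\mathbb N_0$, the four places give

$$3z_h\le2z_{h+1}\le3z_h+1,\qquad 3z_h\le4N_2(h+1)\le3z_h+2 .$$

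The first pair says that $z_{h+1}=\lceil3z_h/2\rceil$. The second pair has an integer solution exactly when $z_h\not\equiv3\pmod4$.

Conversely, given such an orbit, let $t_1$ fire at times $0,1,\dots$ and $t_2$ at times $1,2,\dots$, with

$$N_1(h)=z_h-m,\qquad N_2(h+1)=\lceil3z_h/4\rceil .$$

All bounds equal to $1$ then hold. The two lower bounds equal to $0$ hold because $2N_1\le3N_1+m$ and $3z_h+2\le3z_{h+1}$. ∎

Mahler [14] asked whether there is a real $\xi>0$ with $\{\xi(3/2)^h\}<1/2$ for all $h\in\mathbb N_0$. For such a number, the integer parts $z_h=\lfloor\xi(3/2)^h\rfloor$ satisfy $z_{h+1}=\lceil3z_h/2\rceil$. An odd $z_h$ requires a fractional part of at least $1/3$, and makes the next fractional part less than $1/4$. So two consecutive terms are never both odd, which excludes $z_h\equiv3\pmod4$.

Consequently, if every $\mathcal N_m$ is inconsistent, then Mahler's question has a negative answer. We know of no algorithm for the orbit question in Proposition 14.

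## 7. Final remarks

For weighted P-TEGs without contracting circuits, and for rate-bounded ones, consistency and weak consistency are PSPACE-complete. Unless $\mathrm P=\mathrm{PSPACE}$, they admit neither a polynomial nor a pseudo-polynomial algorithm, and neither does the exact throughput analysis of synchronous dataflow graphs. Two questions remain open.

1. Are consistency and WC decidable for all weighted P-TEGs? A positive answer would decide the orbit question of Section 6.
2. What is the least number of transitions for which the two problems are PSPACE-hard?
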